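# Orbit recovery over SO(3) without low frequencies: a fifth-root threshold for the non-uniform second moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a three-dimensional signal on $R$ spherical shells, observed under random rotations drawn from an unknown non-uniform distribution. Bendory, Edidin, Katz, Kreymer and Sharon recover a generic signal from two moments and three shells by marching upward from the lowest frequency. We ask how much of the spectrum is needed. For generic signals confined to the $b\le L/2$ consecutive bands that end at band $L$, we prove a sharp threshold at $bR=(192L)^{1/5}$ as $L\to\infty$. Below it, the first two moments leave a positive fraction of the degrees of freedom undetermined, for every rotation density. Above it, the second moment determines the signal up to rotation and sign, provided that $R\ge2$ and that the Fourier coefficients of the distribution are invertible up to band $3L^{2/5}$. In a wide range of parameters, the high-noise sample complexity is then of order $\sigma^4$, against at least $\sigma^8$ under uniform rotations.

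## 1. Introduction

Let $x$ be an unknown signal in a finite-dimensional space $V$ of functions on $\mathbb R^3$. We observe
$$y_i=g_i\cdot x+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where the rotations $g_i\in \mathrm{SO}(3)$ are drawn independently from an unknown distribution $\rho$, and the $\varepsilon_i$ are white Gaussian noise of variance $\sigma^2$. The task is to estimate the orbit of $x$. In this paper, $V$ contains only a window of spherical harmonic bands, $L-b<\ell\le L$, on each of $R$ shells.

**Motivation: The role of low frequencies.** Model (1) is an idealization of cryo-electron tomography and cryo-electron microscopy (cryo-EM). Bendory, Edidin, Katz, Kreymer and Sharon [7] showed that two moments determine a generic signal with bands $0,\dots,L$ if $R\ge3$ and the Fourier coefficients of $\rho$ are invertible up to band $L$. They fix a frame using band one, and then solve for each band using those below it. Their experiments set bands zero and one to the true values. The third-moment results for uniform rotations [6, 10], and their extension to projections [4], also march upward from the bottom of the spectrum.

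It is natural to ask whether the low bands are needed by the problem or only by the method. In other words, does a diagonal block of the second moment, far from the origin, determine its own part of the signal? In that setting there is no first band to start from, and no nontrivial Fourier coefficient of $\rho$ is known in advance.

**The method of moments and sample complexity.** If two models of the form (1) share their first $d$ moments, the Kullback–Leibler divergence between their observations is $O(\sigma^{-2d-2})$ as $\sigma\to\infty$ [2, 5]. The lowest moment order that identifies the orbit therefore governs the sample complexity. That non-uniformity can lower this order from three to two was shown for cyclic shifts in [1] and for $\mathrm{SO}(3)$ in [7].

**Contribution.** The answer depends on the product $N=bR$. We prove that two moments fail for generic signals when $N\le(1-\epsilon)(192L)^{1/5}$ and $L$ is large. In particular, no fixed number of shells suffices for a window of fixed width.

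We also give a matching construction. Suppose that $R\ge2$, that $b\le L/2$, and that the low Fourier coefficients of $\rho$ are invertible. For large $L$, the second moment then determines a generic signal up to rotation and sign once $N\ge(1+\epsilon)(192L)^{1/5}$. With the three shells of [7], the critical window has about $0.95\,L^{1/5}$ bands. Under uniform rotations, three moments require $N$ to be at least about $\sqrt{12L}$, so between the two thresholds non-uniformity saves at least two moment orders. These are identifiability results; we do not give an efficient algorithm.

Parameter counts and Jacobian tests for orbit recovery were developed in [5]. The description of an orbit through linear relations among copies of an irreducible representation appears, for finite groups, in [8]. Our main task is to prove that the Jacobian has full rank with asymptotically no equations to spare. We do this by adding one component at a time and degenerating, in the spirit of the Horace method [3]. The final passage from local to global uniqueness resembles genericity arguments in rigidity theory [9].

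**Paper organization.** Section 2 collects the facts we need about Clebsch–Gordan coefficients and moments. Section 3 states and proves the main results. Section 4 discusses cryo-EM.

## 2. Background

### 2.1. Harmonic analysis over SO(3)

Let $H_\ell$ be the irreducible representation with spherical harmonic basis $Y^m$, $|m|\le\ell$. We call $\ell$ the *band* and $m$ the *weight*. The coordinates of $v\in H_\ell$ are written $v[m]$, and its *support* is the set of weights at which they are nonzero. The complexified Lie algebra $\mathfrak g\cong\mathfrak{sl}_2$ has the usual basis $J_z,J_+,J_-$.

View $Z\in H_i\otimes H_j$ as a matrix. Its projection to $H_k$ is given by the Clebsch–Gordan coefficients:
$$Z_k[s]=\sum_{m+m'=s}C^k(m,m')\,Z[m,m'],\qquad C^k(m,m')=\langle i\,m\;j\,m'\mid k\,s\rangle .$$
We set $Z_k=0$ unless $|i-j|\le k\le i+j$. The positions with $m+m'=s$ form the *antidiagonal* $s$.

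**Lemma 2.1.** *Let $|s|\le i+j$ and $k_0=\max(|s|,|i-j|)$.*

*(a) $C^{k_0}$ has no zero on the antidiagonal $s$.*

*(b) For $k_0\le k\le i+j$, $C^k$ does not vanish at two adjacent positions of this antidiagonal.*

*(c) Suppose that $Z$ has at most $K+1-k_0$ nonzero entries on this antidiagonal, and that $Z_k[s]=0$ for all $k\le K$. Then $Z$ vanishes on it.*

*Proof.* The Casimir operator acts on the antidiagonal by a symmetric tridiagonal matrix with positive off-diagonal entries. Its eigenvectors are the $C^k$, with eigenvalues $k(k+1)$ for $k_0\le k\le i+j$. The three-term recurrence gives (b). After conjugating by alternating signs, the Perron–Frobenius theorem gives (a).

The map $A\otimes Z\mapsto(A\otimes1)Z$ is equivariant and $\mathfrak g\cong H_1$. Hence $J_z\otimes1$, which multiplies entries by $m$, changes $k$ by at most one. The span of the $C^k$ with $k\le K$ therefore contains $f(m)C^{k_0}$ for every polynomial $f$ of degree at most $K-k_0$. Part (c) follows from (a) and interpolation. ∎

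### 2.2. Signal and distribution models

The signal space $V$ consists of the real-valued elements of
$$\bigoplus_{\ell=L-b+1}^{L}H_\ell^{R}.$$
We write a signal as a list of $N=bR$ *components* $x_\alpha\in H_{\ell_\alpha}$. The *spread* of a list is $\max\ell_\alpha-\min\ell_\alpha$.

A property holds for *generic* $x$ if it holds on a nonempty Zariski open set. Real signals are Zariski dense among complex ones, so an open condition may be verified at a complex signal.

For a distribution $\rho$, let $\hat\rho_k$ be the average under $\rho$ of the rotation operators on $H_k$. This is the adjoint of the Fourier coefficient used in [7], and $\hat\rho_0=1$.

### 2.3. The moments as row spaces

Call a pair $\alpha\le\beta$ *admissible for $k$* if $|\ell_\alpha-\ell_\beta|\le k\le\ell_\alpha+\ell_\beta$, with $k$ even when $\alpha=\beta$. For all other pairs, $(x_\alpha\otimes x_\beta)_k=0$.

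Let $B_k(x)$ be the matrix whose columns are the vectors $(x_\alpha\otimes x_\beta)_k$ for admissible pairs, together with the components of band $k$. It has $2k+1$ rows and $m_k\le N(N+3)/2$ columns. By equivariance, knowing
$$M_1(\rho,x)=\mathbb E_\rho[gx],\qquad M_2(\rho,x)=\mathbb E_\rho[(gx)^{\otimes2}]$$
is equivalent to knowing
$$\hat\rho_kB_k(x),\qquad 0\le k\le 2L. \tag{2}$$
Thus, when $\hat\rho_k$ is invertible but unknown, the moments reveal the row space of $B_k(x)$.

**Lemma 2.2.** *(a) Let $k\ge1$ and $14k^2\le a\le\min\ell_\alpha$. For generic components supported in $[-a,a]$, any set of at most $2k+1$ admissible pairs gives linearly independent columns of $B_k$.*

*(b) If $\min\ell_\alpha\ge2\cdot10^4N^4$, then for generic $x$ we have $\operatorname{rank}B_k(x)=\min(2k+1,m_k)$ for all $k\ge1$.*

*Proof.* (a) Number the pairs $e=1,2,\dots$ and assign them distinct weights $s_e\in[-k,k]$. By Lemma 2.1(b), there is $w_e\in\{4ke,4ke+1\}$ with $C^k(w_e,s_e-w_e)\ne0$. Starting from $x=0$, add $Y^{w_e}$ to the first member of pair $e$ and $Y^{s_e-w_e}$ to the second. All these weights lie in $[-a,a]$. Two of them have a sum in $[-k,k]$ only if they are $w_e$ and $s_e-w_e$ for the same $e$. Column $e$ is therefore a nonzero multiple of $Y^{s_e}$.

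(b) For $k<37N^2$, use (a). For larger $k$, take integers $0=n_0<n_1<\dots<n_N\le6N^2$ whose sums $n_\alpha+n_\beta$, $\alpha\le\beta$, are distinct. The Erdős–Turán set $n_\alpha=2p\alpha+(\alpha^2\bmod p)$, with $p$ prime and $N<p\le2N$, has this property [11].

Let $x_\alpha$ be generic with support $\{3n_\alpha,3n_\alpha+1\}$. The columns of $B_k$ then have disjoint supports. By Lemma 2.1(b), the column of an admissible pair is nonzero at weight $3(n_\alpha+n_\beta)+1$. ∎

## 3. Main results

### 3.1. Statements

Fix $0<\epsilon<1$. Throughout, $L$ is sufficiently large in terms of $\epsilon$. The generic sets below do not depend on $\rho$.

**Theorem 3.1.** *Suppose that $bR\le(1-\epsilon)(192L)^{1/5}$. Let $x\in V$ be generic and let $\rho$ be any probability density on $\mathrm{SO}(3)$. Then $x$ lies on a submanifold of dimension at least $\epsilon\dim V$, each point $x'$ of which admits a probability density $\rho'$ with*
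$$M_1(\rho',x')=M_1(\rho,x),\qquad M_2(\rho',x')=M_2(\rho,x).$$
*One can take $\rho'=(1+h)\rho$, with $h\to0$ uniformly as $x'\to x$.*

In particular, if $\rho$ satisfies the invertibility assumption of [7], then so does $\rho'$ for $x'$ near $x$.

**Theorem 3.2.** *Suppose that $R\ge2$, $b\le L/2$ and $bR\ge(1+\epsilon)(192L)^{1/5}$. Let $x\in V$ be generic, and let $\hat\rho_k$ be invertible for $k\le3L^{2/5}$. If $M_2(\rho',x')=M_2(\rho,x)$ for some $x'\in V$ and some probability measure $\rho'$, then $x'=\pm gx$ with $g\in\mathrm{SO}(3)$.*

**Corollary 3.3.** *Fix $V$, let $\sigma\to\infty$, and consider consistent estimation of generic signals from (1), up to rotation and sign.*

*(a) Under the assumptions of Theorem 3.2, $n=\omega(\sigma^4)$ samples suffice.*

*(b) Under those of Theorem 3.1, with $\rho$ unknown, $n=o(\sigma^6)$ samples do not suffice.*

*(c) If $\rho$ is uniform and $bR\le(1-\epsilon)\sqrt{12L}$, then $n=o(\sigma^8)$ samples do not suffice.*

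*Proof.* In (a), the debiased empirical second moment converges in probability. Its trace controls $\|x\|$, and the probability measures on $\mathrm{SO}(3)$ form a compact set. Least-squares moment matching is therefore consistent by Theorem 3.2. Part (b) follows from Theorem 3.1 and the divergence bound recalled in Section 1.

In (c), each unordered pair or triple of components contributes at most one invariant. The first three moments thus consist of at most $N^3/6+O(N^2)$ numbers. This is less than $\dim V-3$, since $\dim V=(2+o(1))LN$. Generic fibers of the moment map then contain infinitely many orbits, and the same divergence bound applies. ∎

**Remark 3.4** (Sharpness). The exponent $1/5$ and the constant $192$ are optimal, and the second moment cannot detect the sign. Theorem 3.1 includes $R=1$, but we do not prove Theorem 3.2 for a single shell. We have not optimized how large $L$ must be.

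### 3.2. Proof of Theorem 3.1

Since $N=O(L^{1/5})$, Lemma 2.2(b) applies. Use real bases, and scale the columns of each $B_k$ so that they are real on $V$. On the set where all $B_k$ with $k\ge1$ have maximal rank, consider the map
$$x\longmapsto\bigl(B_0(x),\ (\text{row space of }B_k(x))_{1\le k\le2L}\bigr).$$
The $k$-th row space is constant if $m_k\le2k+1$. Otherwise it lies in a Grassmannian of dimension $(2k+1)(m_k-2k-1)$. With $M=N(N+3)/2$, the target therefore has dimension at most
$$M+\sum_{2k+1<M}(2k+1)(M-2k-1)=\frac{M^3}{12}+O(M^2)=\frac{N^6}{96}+O(N^5).$$
As $\dim V=(2+o(1))LN$, this is at most $((1-\epsilon)^5+o(1))\dim V$. By the constant rank theorem, the fiber through a generic $x$ is locally a manifold of dimension at least $\epsilon\dim V$.

For $x'$ in this fiber, put
$$A_k=I+\bigl(B_k(x)-B_k(x')\bigr)B_k(x')^{+},$$
where $+$ denotes the pseudoinverse. The row spaces agree, so $A_kB_k(x')=B_k(x)$. Moreover $A_0=1$, and $A_k\to I$ as $x'\to x$. By (2), it remains to find a density with $\hat\rho'_k=\hat\rho_kA_k$ for $k\le2L$.

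Let $h$ range over the real functions on $\mathrm{SO}(3)$ of band at most $2L$. The linear map $h\mapsto(\widehat{(h\rho)}_k)_{k\le2L}$ is injective. Indeed, an element of its kernel satisfies $\int h^2\rho=0$, so it is an analytic function that vanishes on a set of positive measure. By comparing dimensions, the map is bijective.

Choose $h$ with $\widehat{(h\rho)}_k=\hat\rho_k(A_k-I)$. Then $\int h\rho=0$, and $h\to0$ as $x'\to x$. For $x'$ near $x$, the function $\rho'=(1+h)\rho$ is the required density. ∎

### 3.3. Proof of Theorem 3.2

We work over $\mathbb C$ until the last step. Linearizing the condition that $B_0$ and the row spaces stay fixed gives the equations
$$(y_\alpha\otimes x_\beta+x_\alpha\otimes y_\beta)_k[s]=\xi^k_s\bigl((x_\alpha\otimes x_\beta)_k\bigr). \tag{3}$$
The unknowns are vectors $y_\alpha\in H_{\ell_\alpha}$ and linear functionals $\xi^k_s$ on $H_k$, with $\xi^0_0=0$.

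The *$(K,W)$-system* consists of (3) for all $\alpha,\beta$, all $k\le K$, and all $|s|\le\min(k,W)$. For $K,W\ge1$, it has a three-dimensional space of *trivial* solutions,
$$y_\alpha=Ax_\alpha,\qquad \xi^k_s(v)=(Av)[s],\qquad A\in\mathfrak g.$$

Let $a\le\min\ell_\alpha$. If the $x_\alpha$ are supported in $[-a,a]$, then only the coordinates $y_\alpha[m]$ with $|m|\le a+W$ occur in the system. We call a list of bands *$(K,W,a)$-rigid* if, for some such $x$, the system in these coordinates and $\xi$ has only trivial solutions. By semicontinuity of rank, the same then holds for generic $x$ supported in $[-a,a]$.

We will increase $a$ while adding one component at a time. The induction thus runs over weights, whereas that of [7] runs over bands.

#### Base case

**Lemma 3.5.** *Let $c=\lceil\sqrt K\rceil\ge10$, $11c\le W<K$ and $a=3c^2$. Let $\lambda_i>a$, for $|i|<4c$, be bands with $|\lambda_i-\lambda_{i+1}|\le1$. The list with two components of band $\lambda_i$ for each $i$ is $(K,W,a)$-rigid.*

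*Proof.* The spread is less than $D=8c$. Set $\mu_i=i$ for $|i|\le c$, and $\mu_i=\operatorname{sgn}(i)(|i|-c+1)c$ otherwise. Take the two components with index $i$ to be $Y^{\mu_i}$ and $Y^{\min(\mu_i+1,a)}$. Every multiple of $c$ in $[-a,a]$ occurs as a weight.

If $x_\alpha$ and $x_\beta$ have weights $m$ and $m'$, then (3) reads
$$C^k(s-m',m')\,y_\alpha[s-m']+C^k(m,s-m)\,y_\beta[s-m]=C^k(m,m')\,\xi^k_s(Y^{m+m'}). \tag{4}$$
The right side is absent when $k<|m+m'|$. Call a component *central* if its weight has absolute value at most $2c^2$.

*Step 1: distant coordinates.* Let $|w|\le2c^2+1$ and $|w-m|\ge2$. Choose $\beta$ so that $s=w+m'$ has the sign of $m-w$ and $D\le|s|<D+c$. Then $|m+m'|\ge|s|+2$, so (4) has no right side for $k=|s|$ and $k=|s|+1$. Lemma 2.1(c) gives $y_\alpha[w]=0$.

*Step 2: adjacent coordinates.* Write $y_\alpha[m-1]=\theta_\alpha\,(J_-x_\alpha)[m-1]$. If $D<m+m'\le W$, take $k=s=m+m'-1$ in (4). This is a homogeneous relation between $\theta_\alpha$ and $\theta_\beta$, with nonzero coefficients by Lemma 2.1(a). The trivial solution $A=J_-$ satisfies it, so the relation is $\theta_\alpha=\theta_\beta$.

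Two central components whose weights differ by at most $c$ have a common partner $\beta$ of this kind. Hence $\theta_\alpha$ is constant on central components. The same argument, with negative sums, applies to $J_+$.

*Step 3: the remaining coordinate.* Put $t_\alpha=y_\alpha[m]$. If $D\le m+m'\le W$, the equation with $k=s=m+m'$ gives
$$t_\alpha+t_\beta=\xi^s_s(Y^s).$$
On central components, $t_\alpha=t(m)$ therefore depends only on the weight.

Let $\eta\in\{1,c\}$, and suppose that $m$ and $m+\eta$ are central weights. Choose $\beta,\beta'$ of weights $m'$ and $m'+\eta$, with $c\mid m'$ and $D\le m+m'+\eta\le W$. Then $t(m+\eta)-t(m)=t_{\beta'}-t_\beta$. Two values of $m$ at distance at most $c$ admit a common choice of $\beta,\beta'$, so this increment depends only on $\eta$.

The weights $0,1,\dots,c$ all occur, so the increment for $c$ is $c$ times the increment $\tau$ for $1$. It follows that $t(m)=t(0)+\tau m$. The equation with $k=0$ and $\alpha=\beta$ of weight zero gives $t(0)=0$.

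After subtracting a trivial solution, we now have $y_\alpha[w]=0$ for all central $\alpha$ and all $|w|\le2c^2+1$.

*Step 4: the functionals.* Let $1\le k\le K$ and $|w|\le k$. There are indices with $\mu_i+\mu_j+1=w$ and $|i-j|\le k$:

- If $|w-1|\le2c$, we can take $|i-j|\le1$.
- Otherwise write $w-1=\pm(qc+e)$ with $q\ge2$ and $0\le e<c$, and take $i=\pm e$, $j=\pm(c+q-1)$. Then $|i-j|\le qc-1\le|w|$.

By Lemma 2.1(b), one of $C^k(\mu_i,\mu_j+1)$ and $C^k(\mu_i+1,\mu_j)$ is nonzero. The corresponding components have weights of absolute value at most $K+2$, so the left side of (4) vanishes for $|s|\le W$. Hence $\xi^k_s(Y^w)=0$, and so $\xi=0$.

*Step 5: conclusion.* With $\xi=0$, Lemma 2.1(c) applies to every pair and every $|s|\le W$. It gives $y_\alpha[w]=0$ for all $w\ne m$ with $|w|\le a+W$. It also gives $t_\alpha+t_\beta=0$ whenever $|m+m'|\le W$. Components with weights at most $c$ apart have a common partner, so all $t_\alpha$ are equal, and hence zero. ∎

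#### Induction step

A new component shares about $W^2$ equations with each old one. We use $r^2$ of them to solve for the new component, and the rest to widen the range of weights of the old one.

**Lemma 3.6.** *Suppose that a list of $N_0$ bands is $(K,W,a)$-rigid. Append one band, and let the enlarged list have spread at most $D\le W$. Let $K'\ge K$, $W'\ge W$ and $a\le a'\le\min\ell_\alpha$. Let $c\ge1$ and $1\le r\le W$ be integers with $W-r$ even. Assume that:*

1. *$K-W$ and $K'-W'$ are at least $D+c+6$;*
2. *$2(a'-a)\le W^2-r^2$ and $a'+W\ge\min(a+W',\max\ell_\alpha)$;*
3. *$2a/r^2+(W+2)/c+3\le N_0$;*
4. *either $(K',W')=(K,W)$, or both $2K'+1\le\binom{N_0}2$ and $a\ge14K'^2$.*

*Then the enlarged list is $(K',W',a')$-rigid.*

*Proof.* We begin by choosing three sets of weights. Put $h=(W-r)/2$.

- Let $S\subset[-a',-a]\cup[a,a']$ be a symmetric set containing $\pm a$ and $\pm a'$. We require it to have at most $h$ gaps in $[a,a']$, bounded successively by $2W,2(W-2),\dots,2(r+2)$. These bounds sum to at least $(W^2-r^2)/2$, so $S$ exists by condition 2.
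- Let $P$ run from $-a$ to $a$ with gaps $2,4,\dots,2r,2,4,\dots$, shortening the last gap if necessary. Split $P$ into runs $P_\beta$ of at most $r$ consecutive points. At most $2a/r^2+2$ runs are needed.
- Let $Q$ consist of $a'$, a point in each gap of $S\cap[a,a']$ within $W$ of both its ends, and the negatives of these points. Then $|Q|\le W+2$. Split $Q$ into as few sets $Q_\beta$ of size at most $c$ as possible.

By condition 3, the sets $P_\beta$ and $Q_\beta$ can be assigned to distinct old components. Call $\beta$ *special* if it receives a set $Q_\beta$. Let $v_\beta$ be the indicator vector of $Q_\beta$ for special $\beta$, and zero otherwise. Let $x_0$, in the new band, be the indicator vector of $S$. Let the $u_\beta\in H_{\ell_\beta}$ be generic vectors supported in $[-a,a]$.

**Claim.** *Let $(K^*,W^*)$ be $(K,W)$ or $(K',W')$. Let $p,q$ be vectors in the new band and let $z_\beta\in H_{\ell_\beta}$, with $q$ and all $z_\beta$ vanishing on $[-a,a]$. Put*
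$$Z^\beta=p\otimes u_\beta+q\otimes v_\beta+x_0\otimes z_\beta .$$
*Suppose that $Z^\beta_k[s]=0$ for all $\beta$, $k\le K^*$ and $|s|\le W^*$. Then $p[m]=0$ for $|m|\le a+W^*$, and $q[m]=z_\beta[m]=0$ for $|m|\le a'+W^*$.*

To prove the claim, note that by condition 1 and Lemma 2.1(c), an antidiagonal with $|s|=t\le W^*$ vanishes as soon as it has at most
$$(W-t)_++c+6 \tag{5}$$
nonzero entries.

Consider first the non-special $\beta$. The assertion about $p$ and these $z_\beta$ says that all coordinates occurring in their equations vanish. This is the injectivity of a linear map, so it suffices to check it for one choice of the $u_\beta$. Take the indicator vector of $P_\beta$, or zero if $\beta$ received no run.

We argue by induction on $t$. Suppose that the antidiagonals $|s|<t$ of all these $Z^\beta$ vanish. The summands $p\otimes u_\beta$ and $x_0\otimes z_\beta$ occupy disjoint columns. Hence
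$$p[m]=0\ \text{ if }\operatorname{dist}(-m,P)<t,\qquad z_\beta[m']=0\ \text{ if }\operatorname{dist}(-m',S)<t.$$
A point of $P_\beta$ or $S$ can therefore contribute to the antidiagonal $s=\pm t$ only if the adjacent gap in $P$ or $S$, in the direction of $-s$, is at least $2t$. Here the outer gaps are infinite, and for $t=0$ every point is counted.

There are at most $(r-t)_++2$ such points in $P_\beta$, and at most $(W-\max(r,t))_++4$ in $S$. Their total is at most $(W-t)_++6$, so (5) completes the induction. Each coordinate in question is within $W^*$ of $-P$ or $-S$, respectively, and so it vanishes.

Now return to generic $u_\beta$, and let $\beta$ be special. The term $p\otimes u_\beta$ no longer contributes to $|s|\le W^*$. The columns in $Q_\beta$ contribute at most $c$ entries to each antidiagonal. The other columns contain only $x_0\otimes z_\beta$, and the same induction applies to them. By (5),
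$$q[m]\,v_\beta[m']+x_0[m]\,z_\beta[m']=0\qquad\text{whenever }|m+m'|\le W^*. \tag{6}$$
If $m\notin S$ and $a<|m|\le a'+W^*$, some $m'\in Q$ has $|m+m'|\le W^*$, so $q[m]=0$. If $m_1,m_2$ are consecutive points of $S$ of the same sign, one $m'\in Q$ serves for both, and (6) gives $q[m_1]=q[m_2]$. Since $q[\pm a]=0$, the vector $q$ vanishes on $S$ as well. Equation (6) then gives the assertion for $z_\beta$. This proves the claim.

We now take the old components to be $x_\beta=u_\beta+\zeta v_\beta$, for a small parameter $\zeta\ne0$, and the new component to be $x_0$. Write
$$y_0=p+\zeta^{-1}q,$$
where $p$ is supported on $|m|\le a+W'$ and $q$ on the remaining weights with $|m|\le a'+W'$. The tensor $q\otimes u_\beta$ vanishes on the antidiagonals $|s|\le W'$. So, after discarding the equations for the pair $(0,0)$, the $(K',W')$-system has a limit as $\zeta\to0$:
$$(y_\beta\otimes u_\gamma+u_\beta\otimes y_\gamma)_k[s]=\xi^k_s\bigl((u_\beta\otimes u_\gamma)_k\bigr), \tag{7}$$
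$$(p\otimes u_\beta+q\otimes v_\beta+x_0\otimes y_\beta)_k[s]=\xi^k_s\bigl((x_0\otimes u_\beta)_k\bigr). \tag{8}$$
By semicontinuity, it suffices to show that the solution space of this limit has dimension at most three.

By rigidity of the old list, any solution restricts to a trivial solution of the $(K,W)$-part of (7), given by some $A\in\mathfrak g$. We show that the whole solution is zero if $A=0$.

In that case the $y_\beta$ vanish on $[-a,a]$, and $\xi^k_s=0$ for $k\le K$, $|s|\le W$. Apply the claim to (8) with $(K,W)$. By condition 2, every coordinate of $y_\beta$ that occurs in (7) vanishes. Each remaining functional $\xi^k_s$ has $k>W\ge D$, so all pairs $\beta<\gamma$ are admissible for $k$. By condition 4 and Lemma 2.2(a), their columns span $H_k$, and (7) gives $\xi=0$. A second application of the claim, with $(K',W')$, shows that $p$, $q$ and all $y_\beta$ vanish. ∎

#### Choice of parameters

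We may assume that $\epsilon\le1/10$. Order the components by band, and consider any
$$N_1=\lceil(1+\epsilon)(192L)^{1/5}\rceil$$
consecutive ones. Let $\ell_{\min}\ge L/2$ be their smallest band. Fix $0<\delta<1/10$ with $(1-3\delta)^2(1+\epsilon)^5>1$. For each integer $\nu$, set
$$K_\nu=\Bigl\lfloor\frac{(1-\delta)\nu^2}{4}\Bigr\rfloor,\qquad W_\nu=2\Bigl\lfloor\frac{(1-2\delta)\nu^2}{8}\Bigr\rfloor,\qquad a_\nu=\Bigl\lfloor\frac{(1-3\delta)^2\nu^5}{192}\Bigr\rfloor,$$
and let $r_\nu=2\lfloor W_\nu/(2\sqrt6)\rfloor$ and $c_\nu=\lfloor\delta\nu^2/8\rfloor$. As $\nu\to\infty$, both ratios
$$\frac{2(a_{\nu+1}-a_\nu)}{W_\nu^2-r_\nu^2},\qquad \frac{2a_\nu}{\nu\, r_\nu^2}$$
tend to $(1-3\delta)^2/(1-2\delta)^2<1$. Also, $W_\nu/c_\nu$ is bounded, $K_\nu-W_\nu\sim2c_\nu$, and $a_\nu/K_{\nu+1}^2\to\infty$. Hence Lemma 3.6 takes $(K_\nu,W_\nu,a_\nu)$ to $(K_{\nu+1},W_{\nu+1},a_{\nu+1})$ for all $\nu\ge\nu_0(\epsilon)$, provided that the list has at least $\nu$ members and the spread is at most $30\nu$.

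Enlarge $\nu_0$ so that Lemma 3.5 applies to $K_{\nu_0}$ and $W_{\nu_0}$, and its list has between $\nu_0$ and $9\nu_0$ members. Since $R\ge2$ and $N_1$ is large, our components include either a long run of consecutive bands with two components each, or many components in one band. In both cases they contain the list of Lemma 3.5 and two further components of a common band $\ell$. Reserve these two. Add the others in an order in which each band is within two of an earlier one, so that the spread is at most twice the length of the list.

We apply Lemma 3.6 in three stages.

1. Keeping $K_{\nu_0}$ and $W_{\nu_0}$ fixed, raise $a$ to $a_{\nu_0}$. This takes at most $\nu_0$ steps.
2. Increase $\nu$ by one per step, with $a'=\min(a_{\nu+1},\ell_{\min})$, until $a=\ell_{\min}$. By the choice of $\delta$, this happens before the components run out. At the last step $\nu$ is of order $L^{1/5}$. The total spread is then $O(\nu)$, which is less than $W_\nu$, so condition 2 still holds.
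3. Add the remaining unreserved components with $K,W,a$ fixed. The spread remains $O(\nu)$, so condition 1 continues to hold.

Write $X$ for the list of $N_1-2$ unreserved components, and $K,W$ for the final parameters. Then $K\le N_1^2/4\le3L^{2/5}$, and $\ell_{\min}+W$ exceeds every band in the list. Thus all coordinates of the $y_\alpha$ are among the unknowns. For generic $X$, with no restriction on its support, we conclude that:

**(i)** the $(K,W)$-system has only trivial solutions;

**(ii)** the map $v\mapsto\bigl((v\otimes x_\beta)_k\bigr)_{k\le K,\ \beta}$ is injective on $H_\ell$.

For (ii), apply the claim with new band $\ell$, taking $q=0$ and $z_\beta=0$.

#### From local to global uniqueness

Let $\mathcal U$ be the set of $X$ for which $B_k(X)$ has rank $2k+1$ for $1\le k\le K$. It is nonempty by (i). Indeed, a rank deficiency would give a solution with $y=0$ and a single nonzero $\xi^k_s$, and no trivial solution has this form. The group $G=\mathrm{SO}(3,\mathbb C)$ acts freely on $\mathcal U$, because $B_1$ has rank three.

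Let $\Psi$ send $X\in\mathcal U$ to $B_0(X)$ and the row spaces of $B_1(X),\dots,B_K(X)$. This map is constant on orbits. By (i), its differential generically has a three-dimensional kernel. Let $\Sigma\subsetneq\mathcal U$ be the closed invariant set where this kernel is larger or (ii) fails. Then
$$\dim\Psi(\Sigma)\le\dim\Sigma-3<\dim\mathcal U-3=\dim\Psi(\mathcal U).$$
The fiber through a generic $X$ therefore avoids $\Sigma$, and it is a finite union of orbits.

Now restore the reserved components, and write $x=(X,v_1,v_2)$ for our $N_1$ components. Suppose that $x'=(X',v_1',v_2')$ has the same second moment under some $\rho'$. By (2), the invertibility of $\hat\rho_k$, and the full rank of $B_k(X)$, there are invertible matrices $A_k$, with $A_0=1$, such that
$$(x'_\alpha\otimes x'_\beta)_k=A_k(x_\alpha\otimes x_\beta)_k,\qquad k\le K. \tag{9}$$
Thus $\Psi(X')=\Psi(X)$. Fix a generic $X$ and one of the finitely many orbit representatives $X'$ in its fiber. These determine the $A_k$. By (ii) for $X'$, the equations
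$$(v'\otimes x'_\beta)_k=A_k(v\otimes x_\beta)_k\qquad(k\le K,\ \beta\text{ unreserved}) \tag{10}$$
have at most one solution $v'=\Phi v$. The map $\Phi$ is linear on the subspace where it is defined.

Suppose that (9) can be satisfied, with this $X'$, for a Zariski dense set of pairs $(v_1,v_2)$. Then $\Phi$ is defined on all of $H_\ell$, and
$$(\Phi v_1\otimes\Phi v_2)_k=A_k(v_1\otimes v_2)_k$$
holds identically. The case $k=0$ says that $\Phi$ preserves the invariant bilinear form. The coordinates of $(v_1\otimes v_2)_1$ span the forms $\langle v_1,Jv_2\rangle$ with $J\in\mathfrak g$, so the case $k=1$ says that $\Phi$ normalizes $\mathfrak g$. All automorphisms of $\mathfrak{sl}_2$ are inner, and Schur's lemma gives $\Phi=\pm g$ with $g\in G$.

Since the vectors $(v_1\otimes v_2)_k$ span $H_k$, each $A_k$ is the action of $g$. Equation (10) with $k=|\ell-\ell_\beta|$ then gives $x'_\beta=\pm gx_\beta$, with the same sign for all $\beta$. Hence $x'=\pm gx$.

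The other representatives $X'$ are excluded by taking $(v_1,v_2)$ generic. The set of $x$ for which (9) has a solution outside $\pm Gx$ is constructible, and its generic fiber over $X$ is not dense. It therefore lies in a proper algebraic subset.

If $x$ and $x'=\pm gx$ are both real, then $g^{-1}\bar g$ fixes $X$. The action is free, so $g\in\mathrm{SO}(3)$.

We have shown that any $N_1$ consecutive components of a generic signal are determined up to an element of $\{\pm1\}\times\mathrm{SO}(3)$. A nonidentity element of this three-dimensional group fixes a subspace of codimension at least $\ell_\alpha>3$ in $H_{\ell_\alpha}$, so a generic component has trivial stabilizer. The elements attached to overlapping runs of components therefore coincide. This completes the proof of Theorem 3.2. ∎

## 4. A threshold for cryo-EM?

In cryo-EM, the rotated signal is projected before noise is added. The projection is linear, so the pairs constructed in Theorem 3.1 also have the same first two projected moments. The lower bound therefore holds for cryo-EM, and for any other fixed linear imaging operator.

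The proof of Theorem 3.2 uses each projection $(x_\alpha\otimes x_\beta)_k$ separately, whereas tomographic projection mixes them. The threshold for a window of bands in cryo-EM remains open. So does the existence of an efficient algorithm near the threshold for model (1), since our induction certifies the rank of a Jacobian but does not solve the moment equations.
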